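\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title{A Short Proof of the Eckart-Young Like Theorem\\
for Dual Complex Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Alexander, Chen, Ling and Luo proved that the truncated singular value
decomposition (SVD) of a dual complex matrix is a best low rank approximation
in the dual valued Frobenius norm. In this paper, we give a short proof of
their theorem in full generality. We replace the infinitesimal unit by a small
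positive parameter in the factors of the matrices involved, compare the errors
of the resulting complex matrices, and keep the terms of order at most one.
The argument uses no eigenvalue theory, variational principle, basis extension
or rank inequality over the dual complex numbers. Multiple and infinitesimal
singular values need no separate treatment. The same argument applies to the
dual continuation of every unitarily invariant norm.
\end{abstract}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl73}. Matrices over them have long been
used in kinematics, and more recently in the analysis of traveling waves in the
brain \cite{WDW24}. In data analysis, one wants to replace such a matrix by a
nearby matrix of low rank. For ordinary matrices, the theorem of Eckart and
Young \cite{EY36} says that truncating the singular value decomposition (SVD)
of $A$ solves
$$\min\{\|A-B\|_F : {\rm Rank}(B)\le k\}.$$

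In 2022, Qi, Alexander, Chen, Ling and Luo \cite[Theorem 7.1]{QACLL22} extended
this theorem to dual complex matrices, where the error is a dual number and
errors are compared lexicographically. They take a dual SVD of $A-B$,
characterize its singular values variationally, and bound them one at a time.
This relies on orthonormal basis extension and unitary invariance (their
Section 3), a spectral theorem and the SVD (Sections 4 and 5), and rank
inequalities for products, block matrices and sums (Section 6), all developed
over the dual complex numbers. Later, Ling, He and Qi \cite{LHQ22} studied low
rank approximation of dual quaternion matrices. Wei, Ding and Wei \cite{WDW24}
studied it for the Frobenius norm and for a quasi-metric by means of a compact
dual SVD, in which all singular values are appreciable. Chen and Zhang
\cite{CZ24} reduced the dual quaternion Hermitian case to the dual complex case.
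The proof with which we compare ours step by step is that of \cite{QACLL22}.

In this paper, we show that this dual matrix theory can be bypassed. We lift an
SVD of $A$ to a curve of complex SVDs, and the competitor $B$ to a curve of
complex matrices of rank at most $k$. The dual inequality is then the first
order part of the complex inequality along these curves. We also prove the
complex inequality, so that the proof uses only elementary linear algebra and
no result of \cite{QACLL22}.

Reading a dual number as a first order expansion is an old idea, see
\cite{GL87}, and see \cite{Co26} for its use in transferring identities. Dual
complex unitary matrices are related to exponentials of skew-Hermitian matrices
in \cite{HBA26}. Closest to our method is the work of Wei, Ding and Wei
\cite{WDW24b}, who define dual valued norms by one-sided directional
derivatives, and obtain properties such as the triangle inequality from their
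real counterparts. Proposition \ref{lift}(ii) below is essentially their
description of the Frobenius norm. What we add is to choose the curves so that
orthonormality and the rank constraint hold exactly, which allows optimality to
be transferred as well.

The next section collects the definitions. In Section 3, we check briefly that
the SVD exists and that the rank is well defined. This serves only to justify
the terms in the statement of the theorem. The proof itself consists of
Section 4, on lifts, and Section 5, on the approximation inequality. Two
examples are given in Section 6.

We write $O$ for a zero matrix and $I$ for an identity matrix. Vectors are set
in bold type, and ``for small $t$'' means ``for all sufficiently small $t>0$''.

\section{The Frobenius Norm of Dual Complex Matrices}

The definitions in this section are those of \cite{QACLL22,QLY22}.

\subsection{Dual Numbers}

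The ring $\D$ of dual numbers consists of the expressions
$q=q_{st}+q_\I\epsilon$ with $q_{st},q_\I$ real and $\epsilon^2=0$. Such a
number is appreciable if $q_{st}\ne0$, and infinitesimal if $q_{st}=0$. The
ring is totally ordered: $p<q$ means that $p_{st}<q_{st}$, or that
$p_{st}=q_{st}$ and $p_\I<q_\I$. For real $a>0$ and real $b$, one sets
\begin{equation}\label{sqrt}
\sqrt{a+b\epsilon}=\sqrt a+\frac{b}{2\sqrt a}\,\epsilon .
\end{equation}

\subsection{Dual Complex Numbers}

Allowing $q_{st},q_\I\in\C$ gives the commutative ring $\DC$, with conjugation
$\bar q=\bar q_{st}+\bar q_\I\epsilon$. The magnitude $|q|$ is $\sqrt{\bar qq}$
if $q_{st}\ne0$, and $|q_\I|\epsilon$ if $q_{st}=0$. In both cases
$|q|^2=\bar qq$.

\subsection{Dual Complex Matrices}

For $X=(x_{ij})=X_{st}+X_\I\epsilon\in\DC^{m\times n}$, put
$X^*=X_{st}^*+X_\I^*\epsilon$. A matrix $U$ is partially unitary if $U^*U=I$,
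and unitary if it is also square. The Frobenius norm of $X$ is
$\sqrt{\sum_{i,j}|x_{ij}|^2}$ if $X_{st}\ne O$, and $\|X_\I\|_F\,\epsilon$
otherwise. In terms of the real inner product
$\langle Y,Z\rangle={\rm Re}\,{\rm tr}(Y^*Z)$ of complex matrices, this reads
\begin{equation}\label{norm}
\|X\|_F=
\begin{cases}
\sqrt{\|X_{st}\|_F^2+2\langle X_{st},X_\I\rangle\epsilon}, & \text{if } X_{st}\ne O,\\[2pt]
\|X_\I\|_F\,\epsilon, & \text{if } X_{st}=O.
\end{cases}
\end{equation}

An SVD of $A\in\DC^{m\times n}$ is an expression
$$A=U\Sigma V^*=\sum_{j=1}^r\mu_j\vu_j\vv_j^*,$$
where $U=(\vu_1,\ldots,\vu_r)$ and $V=(\vv_1,\ldots,\vv_r)$ are partially
unitary, $\Sigma=\diag(\mu_1,\ldots,\mu_r)$, and $\mu_1\ge\cdots\ge\mu_r>0$ are
dual numbers, possibly infinitesimal. The number $r$ is the rank of $A$.

\section{Singular Value Decomposition and Ranks of Dual Complex Matrices}

The following theorem is contained in \cite[Theorem 5.2]{QACLL22}; see Gutin
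\cite{Gu22} for square dual real matrices. Sections 4 and 5 do not use it. We
include a direct proof to keep the paper self-contained. It combines the device
of projecting away the tangent space of an orbit, as in Arnold \cite{Ar71},
with the simultaneous diagonalization of Eckart and Young \cite{EY39}.

\begin{Thm}\label{svd}
Suppose that $A\in\DC^{m\times n}$. Then $A$ has an SVD, and the number of its
terms depends only on $A$.
\end{Thm}

\begin{proof}
By the complex SVD, we may assume that $A_{st}=\diag(S,O)$, where $S$ is a
positive diagonal matrix and either block may be empty. The matrices
$KA_{st}+A_{st}L$, with $K$ and $L$ skew-Hermitian, form a real subspace of
$\C^{m\times n}$. Write
$$A_\I=KA_{st}+A_{st}L+N,$$
with such $K,L$ and with $N$ orthogonal to this subspace. Then $NA_{st}^*$ and
$A_{st}^*N$ are orthogonal to all skew-Hermitian matrices, so they are
Hermitian. In block form, this says that $N=\diag(E,H)$ with $ES=SE^*$ and
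$SE=E^*S$. Hence $ES^2=SE^*S=S^2E$. As $S$ is positive diagonal, $ES=SE$, and
therefore $E=E^*$. Now
$$A=(I+K\epsilon)\,\diag(S+E\epsilon,\,H\epsilon)\,(I+L\epsilon),$$
and the outer factors are unitary. Diagonalize the commuting Hermitian matrices
$S$ and $E$ by one unitary matrix, and take a complex SVD of $H$. The middle
factor becomes diagonal with entries in $\D$. Absorbing signs, sorting and
dropping zero terms gives an SVD of $A$.

For any SVD of $A$, the map $V^*$ is onto and $U$ is injective. So the range $M$
of $A$ is isomorphic to the $\DC$-module $\bigoplus_{j=1}^r\mu_j\DC$. Each
summand contributes $2-1$ or $1-0$ to $\dim_\C M-\dim_\C\epsilon M$. Thus this
difference, which depends only on $A$, equals $r$.
\end{proof}

\section{Lifts of Dual Complex Matrices}

A \emph{lift} of $X\in\DC^{m\times n}$ is a family of complex matrices $X(t)$,
defined for small $t$, such that
$$X(t)=X_{st}+tX_\I+o(t)\qquad\text{as } t\downarrow0.$$
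Lifts of dual numbers are taken to be real. We call $X_{st}+tX_\I$ the
\emph{linear lift}. Sums, differences and conjugate transposes of lifts are
lifts of the corresponding dual matrices. So are products, since
$$X(t)Y(t)=X_{st}Y_{st}+t(X_{st}Y_\I+X_\I Y_{st})+o(t).$$
Lifts also respect the order, the norm and orthonormality.

\begin{Prop}\label{lift}
Suppose that $p(t)$, $q(t)$ and $X(t)$ are lifts of $p,q\in\D$ and
$X\in\DC^{m\times n}$, and that $U\in\DC^{m\times r}$ is partially unitary.
\begin{itemize}
\item[(i)] If $p<q$, then $p(t)<q(t)$ for small $t$.
\item[(ii)] $\|X(t)\|_F$ is a lift of $\|X\|_F$.
\item[(iii)] $U$ has a lift with $U(t)^*U(t)=I$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) In $q(t)-p(t)=(q_{st}-p_{st})+t(q_\I-p_\I)+o(t)$, the two coefficients are
not both zero, and the first nonzero one is positive.

(ii) Changing $X(t)$ by $o(t)$ changes its norm by $o(t)$, so we may take the
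linear lift. If $X_{st}=O$, then $\|X(t)\|_F=t\|X_\I\|_F$. Otherwise, with
$a=\|X_{st}\|_F^2>0$ and $b=2\langle X_{st},X_\I\rangle$,
$$\|X(t)\|_F=\sqrt{a+bt+o(t)}=\sqrt a+\frac{b}{2\sqrt a}\,t+o(t).$$
Both expressions agree with (\ref{norm}) and (\ref{sqrt}).

(iii) The equation $U^*U=I$ means that $U_{st}^*U_{st}=I$ and
$U_{st}^*U_\I+U_\I^*U_{st}=O$. Hence
$(U_{st}+tU_\I)^*(U_{st}+tU_\I)=I+t^2U_\I^*U_\I$, and the polar factor
$$U(t)=(U_{st}+tU_\I)\,(I+t^2U_\I^*U_\I)^{-1/2}$$
satisfies $U(t)^*U(t)=I$. It is a lift of $U$, because the second factor is
$I+o(t)$.
\end{proof}

\section{The Eckart-Young Like Theorem for Dual Complex Matrices}

We first recall the complex case \cite{EY36}. The proof is the standard one, by
the weighting argument behind Ky Fan's maximum principle \cite{Fa49}.

\begin{Prop}\label{classical}
Suppose that $A=\sum_{j=1}^r\sigma_j\vu_j\vv_j^*$ is an SVD of a complex
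matrix, $0\le k\le r$, and $A_k$ is the sum of the first $k$ terms. Then
$\|A-A_k\|_F\le\|A-B\|_F$ for every complex matrix $B$ of the same size and of
rank at most $k$.
\end{Prop}

\begin{proof}
We may assume that $k<r$. Let $\Pi$ be the orthogonal projector onto the range
of $B$, and let $w_j=\|\Pi\vu_j\|_2^2$. Then $0\le w_j\le1$ and
$\sum_jw_j\le\|\Pi\|_F^2\le k$. Since $(I-\Pi)B=O$, we have
$\|A-B\|_F^2\ge\|(I-\Pi)A\|_F^2=\sum_j\sigma_j^2(1-w_j)$. Subtracting
$\|A-A_k\|_F^2=\sum_{j>k}\sigma_j^2$ from the last sum leaves
\[
\sum_{j\le k}\sigma_j^2(1-w_j)-\sum_{j>k}\sigma_j^2w_j
\ \ge\ \sigma_{k+1}^2\Big(k-\sum_{j=1}^rw_j\Big)\ \ge\ 0. \qedhere
\]
\end{proof}

We can now prove Theorem 7.1 of \cite{QACLL22}.

\begin{Thm}\label{main}
Suppose that $A=\sum_{j=1}^r\mu_j\vu_j\vv_j^*$ is an SVD of
$A\in\DC^{m\times n}$, and that $0\le k\le r$. Let
$A_k=\sum_{j=1}^k\mu_j\vu_j\vv_j^*$. Then every $B\in\DC^{m\times n}$ of rank
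at most $k$ satisfies
$$\|A-A_k\|_F\le\|A-B\|_F.$$
\end{Thm}

\begin{proof}
By Proposition \ref{lift}(iii), the families $\{\vu_j\}$ and $\{\vv_j\}$ have
orthonormal lifts $\{\vu_j(t)\}$ and $\{\vv_j(t)\}$. Let $\mu_j(t)$ be the
linear lift of $\mu_j$. Equal numbers have equal linear lifts, so
Proposition \ref{lift}(i) gives $\mu_1(t)\ge\cdots\ge\mu_r(t)>0$ for small $t$.
Thus
$$A(t)=\sum_{j=1}^r\mu_j(t)\vu_j(t)\vv_j(t)^*$$
is a complex SVD. It lifts $A$, and the sum $A_k(t)$ of its first $k$ terms
lifts $A_k$.

By the definition of rank, $B=PQ$, where $P$ has at most $k$ columns. Take the
linear lifts of $P$ and $Q$. Then $B(t)=P(t)Q(t)$ lifts $B$ and has rank at
most $k$. By Proposition \ref{classical},
\begin{equation}\label{key}
\|A(t)-A_k(t)\|_F\le\|A(t)-B(t)\|_F\qquad\text{for small } t.
\end{equation}
By Proposition \ref{lift}(ii), the two sides lift $\|A-A_k\|_F$ and
$\|A-B\|_F$. If $\|A-B\|_F<\|A-A_k\|_F$, then Proposition \ref{lift}(i) would
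contradict (\ref{key}). Since the order is total, the theorem follows.
\end{proof}

The curves in this proof do not depend on the norm. Let $\nu$ be any norm on
$\C^{m\times n}$. As in \cite{WDW24b}, where real matrices are considered, its
dual continuation is
$$\tilde\nu(X)=\nu(X_{st})+
\epsilon\lim_{t\downarrow0}\frac{\nu(X_{st}+tX_\I)-\nu(X_{st})}{t}.$$
The limit exists by convexity.

\begin{Cor}
Suppose that $\nu$ is unitarily invariant, and that $A$, $A_k$ and $B$ are as
in Theorem \ref{main}. Then $\tilde\nu(A-A_k)\le\tilde\nu(A-B)$.
\end{Cor}

\begin{proof}
Mirsky's theorem \cite{Mi60} states that Proposition \ref{classical} holds with
any unitarily invariant norm in place of $\|\cdot\|_F$. So (\ref{key}) holds
for $\nu$. By the definition of $\tilde\nu$ and the triangle inequality,
$\nu(X(t))$ lifts $\tilde\nu(X)$ whenever $X(t)$ lifts $X$. Apply
Proposition \ref{lift}(i) as before.
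\end{proof}

\section{Examples}

The first example shows why we lift the factors of $B$, rather than
substituting $t$ for $\epsilon$ in its entries.

\begin{Exa}
The matrix
$$B=\begin{bmatrix}1\\ \epsilon\end{bmatrix}
\begin{bmatrix}1&\epsilon\end{bmatrix}
=\begin{bmatrix}1&\epsilon\\ \epsilon&0\end{bmatrix}$$
has rank one. Its linear lift has determinant $-t^2$, and hence rank two.
Lifting the factors puts $t^2$ in the lower right corner. This restores rank
one and changes nothing to first order.
\end{Exa}

The second example shows why it is not enough to repeat the proof of
Proposition \ref{classical} over $\DC$.

\begin{Exa}
Let $A=\diag(1,2\epsilon,\epsilon)$, $k=2$ and $B=\diag(1,0,\epsilon)$. Then
$\|A-A_2\|_F=\epsilon$ and $\|A-B\|_F=2\epsilon$. Both squares are zero, so no
inequality between squared dual norms can tell these errors apart. The lifted
errors are $t$ and $2t$, and squaring them loses nothing.
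\end{Exa}

\end{document}
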